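# On the Optimality of Nesterov's Scheme for Accelerating Gauss–Seidel Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Yavneh observed that Nesterov's scheme, tuned to the real eigenvalues of a stationary iteration, keeps its convergence factor on a sizeable region of the complex plane. We ask whether some natural class of iterations has exactly such a region as its spectrum, and find that Gauss–Seidel does. The Gauss–Seidel eigenvalues of the Stieltjes matrices with Jacobi spectral radius at most $\mu$, in all orderings, form a dense subset of one of these regions. On this class, Nesterov's scheme with explicit coefficients multiplies the energy norm of the error by at most $1/T_k(1/\mu)$ in $k$ sweeps, where $T_k$ is the Chebyshev polynomial. For every $k$, no other way of combining $k$ sweeps, GMRES included, has a better worst case. The upper bound uses only a condition on a numerical radius. The same condition is necessary and sufficient for a sweep to satisfy the proximal gradient inequality in some seminorm, which yields dimension-free accelerated rates for nonsmooth problems with any number of blocks.

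## 1 Introduction

Discretized elliptic equations and network problems lead to large sparse systems
$$Ax=f,\tag{1}$$
with $A\in\mathbb R^{N\times N}$ symmetric positive definite. A splitting $A=M-K$ defines the stationary iteration $\mathcal B(y)=By+M^{-1}f$, where $B=M^{-1}K$. Write $A=D-L-L^T$, with $D$ the (block) diagonal and $L$ strictly (block) lower triangular. The choice $M=D-L$ gives the Gauss–Seidel (GS) sweep. Its iteration matrix is generally non-normal and has complex eigenvalues, so classical polynomial acceleration calls for a special ordering or a symmetrized sweep [5].

Hong and Yavneh [1] accelerate stationary iterations by Nesterov's scheme [2]:
$$x_{k+1}=\mathcal B(y_k),\qquad y_k=x_k+c_k(x_k-x_{k-1}),\qquad x_{-1}=x_0.\tag{2}$$
For fixed $c_k=c$, let $r(c,b)$ be the largest modulus of a root of
$$\lambda^2-(1+c)b\lambda+cb=0.\tag{3}$$
The asymptotic convergence factor (ACF) is the maximum of $r(c,b)$ over the eigenvalues $b$ of $B$. Extending [3], they determine the optimal coefficient $c^*$ and ACF $r^*$ for a real spectrum with extreme points $b_1\le b_N$. In particular, if $b_1\ge -b_N/3$, then
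$$c^*=c_{cr}(b_N):=\frac{1-\sqrt{1-b_N}}{1+\sqrt{1-b_N}},\qquad r^*=1-\sqrt{1-b_N}.$$
Complex eigenvalues do no harm if they lie in the *valid region* $\{b: r(c^*,b)\le r^*\}$, in which [1] inscribes a disk. For $c^*=c_{cr}(b_N)$, Akian, Gaubert, Qu and Saadi [4] showed that this region is bounded by the curve $b_Ne^{2i\theta}/(2e^{i\theta}-1)$. In these results the location of the spectrum is a hypothesis.

In this paper, we ask whether some natural class of iterations has exactly a valid region as its spectrum. The clue is that $e^{2i\theta}/(2e^{i\theta}-1)$ is also the Fourier symbol of lexicographic GS for the one-dimensional Laplacian. We show that the coincidence extends to all Stieltjes matrices (positive definite, with nonpositive off-diagonal entries), in all orderings. On this class, (2) is an exactly minimax acceleration of GS at every step, just as Chebyshev's method is for Jacobi iteration.

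The closest classical result is Kahan's theorem on successive over-relaxation (SOR) for Stieltjes matrices [7, §12.2]. It bounds the spectral radius of SOR by the factor $r_\mu$ that appears below, but SOR is not an acceleration of GS sweeps, and the bound is asymptotic. Nesterov-type guarantees are known for Jacobi-type methods [18], for randomized GS [17], for two blocks [13], and for symmetric GS [14]. The cyclic method of [15] treats general smooth convex functions, but it modifies the sweep, and its constant can grow with the number of blocks. Bertrand and Massias [16] point out the lack of theory for extrapolating the plain forward sweep, and symmetrize it to obtain a rate. To our knowledge, the results below for the forward sweep are new.

Several of our tools are borrowed. Locating GS eigenvalues through $v^*Lv$ is classical [6, 7], as is the use of conformal maps to compare semi-iterative methods [9]. Our norm estimate follows the positivity argument of Beckermann [10] for Faber polynomials, although his theorem requires a convex set containing the field of values and does not apply here. The lower bound is a chain argument of the kind in [11].

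Section 2 proves the finite-step optimality of (2). Section 3 identifies the spectral region and compares (2) with Chebyshev acceleration. Section 4 treats nonsmooth problems, and Section 5 concludes. The proofs are in the appendices.

## 2 Optimal Acceleration

Let $\langle v,w\rangle_A=w^*Av$ on $\mathbb C^N$, and let $e_k=x_k-x^*$, where $x^*$ solves (1). We assume throughout that
$$Q:=M^T+K=A+K+K^T$$
is positive definite. Then $M+M^T=Q+A\succ0$, so $M$ is invertible. For GS, $K=L^T$ and $Q=D$. Our results depend on the splitting only through
$$\nu:=\max_{0\ne v\in\mathbb C^N}\frac{2|v^*Kv|}{v^*Qv},\tag{4}$$
which is twice the numerical radius of $Q^{-1/2}KQ^{-1/2}$. We first list cases in which $\nu\le1$. Let $J=I-D^{-1}A$ be the Jacobi matrix, and let $D_0$ be the pointwise diagonal of $A$.

**Lemma 1.**

(a) *If $\mu_0:=\rho(|I-D_0^{-1}A|)\le1$, as holds for diagonally dominant $A$, then $\nu\le\mu_0$ for point or block GS in any ordering.*

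(b) *For point GS on a Stieltjes matrix, and for GS on a consistently ordered matrix, $\nu=\rho(J)<1$. Moreover, $\rho(B)$ is an eigenvalue of $B$, and $\nu^2\le\rho(B)$.*

(c) *If $A$ is a sum of positive semidefinite matrices, each supported on at most two blocks, then $\nu\le1$ for block GS in any ordering.*

(d) *If $M$ is symmetric, then $\nu\le1$ if and only if $b_1\ge-1/3$.*

*Proof.* See Appendix A. ∎

Part (d) shows that $\nu\le1$ is a nonsymmetric form of the threshold $1/3$ in [1]. We next express $\nu$ in terms of $B$.

**Lemma 2.** *For $v\in\mathbb C^N$ and $u=v-Bv$,*
$$u^*Qu=\|v\|_A^2-\|Bv\|_A^2,\qquad u^*Ku=\langle Bv,v-Bv\rangle_A.$$
*In particular, if $Bv=bv$ and $v\neq0$, then $|b|<1$ and*
$$\frac{2|b|\,|1-b|}{1-|b|^2}=\frac{2|v^*Kv|}{v^*Qv}.\tag{5}$$

*Proof.* See Appendix B. ∎

Hence, if $\nu\le\mu$, the spectrum of $B$ lies in
$$\Omega_\mu:=\{b\in\mathbb C:\ |b|<1,\ \ 2|b|\,|1-b|\le\mu(1-|b|^2)\}.$$
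For $0<\mu\le1$, put
$$s=\sqrt{1-\mu^2},\qquad r_\mu=\frac{\mu}{1+s}=\frac{1-s}{\mu},\qquad \tau_k=T_k(1/\mu)=\frac{r_\mu^k+r_\mu^{-k}}2.$$
Note that $r_\mu^2=c_{cr}(\mu^2)$ and $r_\mu+1/r_\mu=2/\mu$. With $c=r_\mu^2$ and $\lambda=r_\mu\zeta$, equation (3) becomes
$$\zeta^2-\frac{2b}{\mu}\zeta+b=0.\tag{6}$$

**Lemma 3.** *Let $0<\mu\le1$ and $b\in\mathbb C$, with $(\mu,b)\ne(1,1)$. Then $b\in\Omega_\mu$ if and only if both roots of (6) lie in the closed unit disk, that is, $r(r_\mu^2,b)\le r_\mu$.*

*Proof.* See Appendix C. ∎

These two lemmas bound the ACF. Because $B$ is non-normal, they say little about a finite number of sweeps. Our main result bounds the error at every step, independently of $N$.

**Theorem 1.** *Let $0<\mu<1$, and suppose that the splitting satisfies $\nu\le\mu$.*

(a) *With the fixed coefficient $c=c_{cr}(\mu^2)$, scheme (2) satisfies*
$$\|e_k\|_A\le(1+ks)\,r_\mu^k\,\|e_0\|_A.$$

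(b) *With $c_k=\tau_{k-1}/\tau_{k+1}$ for $k\ge1$, it satisfies*
$$\|e_k\|_A\le\frac{\|e_0\|_A}{T_k(1/\mu)}.$$

*Proof.* See Appendix D. ∎

When Fourier analysis is unavailable, [1] estimates $b_N$ from the unaccelerated iteration and uses $c_{cr}(b_N)$, ignoring complex eigenvalues. By Lemma 1(b), we may take $\mu=\sqrt{b_N}$ in Theorem 1(a). This justifies the rule for GS.

**Corollary 1.** *For point GS on a Stieltjes matrix in any ordering, with $b_N=\rho(B)>0$ and $c=c_{cr}(b_N)$,*
$$\|e_k\|_A\le\left(1+k\sqrt{1-b_N}\right)\left(\frac{1-\sqrt{1-b_N}}{\sqrt{b_N}}\right)^k\|e_0\|_A.$$

Let $\mathcal S_\mu$ be the class of Stieltjes matrices, of all orders, with $\rho(J)\le\mu$, equipped with point GS. It is closed under reordering. Consider any method that starts at $x_0=0$, performs $k$ sweeps, and otherwise forms linear combinations of the vectors it has computed. Its output lies in
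$$\mathcal K_k=\operatorname{span}\{B^jM^{-1}f:\ 0\le j<k\}.$$
This covers polynomial acceleration, Anderson acceleration and GS-preconditioned GMRES.

**Theorem 2.** *For every $0<\mu<1$ and $k\ge1$, there exist $A\in\mathcal S_\mu$ and $f\ne0$ such that*
$$\|x-x^*\|_A\ge\frac{\|x^*\|_A}{T_k(1/\mu)}\qquad\text{for all }x\in\mathcal K_k.$$
*Thus the scheme of Theorem 1(b) has the smallest possible worst-case error on $\mathcal S_\mu$, simultaneously for all $k$.*

*Proof.* See Appendix E. ∎

**Remark 1.** The numbers $1+c_k$ in Theorem 1(b) are the Golub–Varga weights for Chebyshev acceleration of Jacobi iteration, and $1/T_k(1/\mu)$ is the classical bound for that method [8]. After optimal acceleration, GS and Jacobi therefore have the same worst case on $\mathcal S_\mu$. For GS, the weights are applied before the sweep, as in (2).

## 3 Complex Eigenvalues

Let $0<\mu<1$. The real points of $\Omega_\mu$ form the interval with endpoints
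$$b_1=-\frac{\mu}{2+\mu},\qquad b_N=\frac{\mu}{2-\mu}.$$
This pair lies in the middle regime of [1, Theorem 1], which gives
$$c^*=c_{cr}\left(-\frac{8b_1b_N(b_1+b_N)}{(b_1-b_N)^2}\right)=c_{cr}(\mu^2),\qquad r^*=r(c^*,b_N)=r_\mu.$$
The last equality holds because the roots of (6) at $b_N$ are $1$ and $b_N$. By Lemma 3, $\Omega_\mu$ is exactly the valid region for this pair. The disk of [1, Theorem 2] has radius $\mu/(2+\mu)<1/3$. The next theorem shows that GS uses the entire region.

**Theorem 3.** *Let $0<\mu<1$.*

(a) *The closure of the union of the spectra of the GS matrices of all $A\in\mathcal S_\mu$ is $\Omega_\mu$.*

(b) *Let $m\ge1$ and $\gamma_0+\dots+\gamma_m=1$. The multi-step scheme $x_{k+1}=\mathcal B\big(\sum_{j=0}^m\gamma_jx_{k-j}\big)$ has ACF at most $r_\mu$ for all $A\in\mathcal S_\mu$ if and only if it is (2) with $c=c_{cr}(\mu^2)$.*

*Proof.* See Appendix F. ∎

In (b), the ACF is the spectral radius of the block companion matrix. Multi-step acceleration is suggested in [1] as a way to improve on (2). For GS on $\mathcal S_\mu$, every other choice of fixed coefficients has a strictly worse worst case.

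The next result shows that the threshold $\nu=1$ cannot be raised.

**Theorem 4.** *For every $\delta>0$, there is a symmetric positive definite $A$ for which point GS has $\nu<1+\delta$, the number $b_N=\rho(B)$ is an eigenvalue of $B$, and (2) with $c=c_{cr}(b_N)$ has ACF greater than $1$.*

*Proof.* See Appendix G. ∎

### 3.1 Comparison with RI Chebyshev acceleration

Restricted Information (RI) Chebyshev acceleration [1] is tuned to the smallest and largest real eigenvalues, $b_1$ and $b_N$. It diverges if some eigenvalue $b$ lies outside the ellipse through $1$ with these foci [5], that is, if
$$\big(|b-b_1|+b_1\big)+\big(|b-b_N|+b_N\big)>2.\tag{7}$$

This happens for a very simple Stieltjes matrix. Let $A=I-\frac\mu2W$, where $W$ is the adjacency matrix of a cycle in its natural order and $\mu=0.95$. Lemmas 1 and 2 give $b_1>-1/3$ and $b_N>0.9$. By Appendix F, as $N\to\infty$ some eigenvalue tends to $b=\mu/(\mu+2i)$. Since $t\mapsto|b-t|+t$ is nondecreasing, the left side of (7) at this point is at least
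$$\left(|b+\tfrac13|-\tfrac13\right)+\left(|b-0.9|+0.9\right)>2.02.$$
So for all large $N$, RI Chebyshev acceleration diverges and plain GS has ACF above $0.9$, while Nesterov's scheme has ACF at most $r_\mu<0.724$.

## 4 Nonsmooth Problems

Obstacle problems, bound constraints and $\ell_1$ penalties lead to the minimization of
$$F(x)=\tfrac12x^TAx-f^Tx+g(x),$$
where $g$ is proper, closed and convex. In this section $A$ need only be positive semidefinite, still with $Q\succ0$. Lemma 1(a) and (c) remain valid.

Define $x^+=\mathcal B(y)$ by
$$f+Ky-Mx^+\in\partial g(x^+).\tag{8}$$
There is a unique solution, because $M+\partial g$ is maximal monotone and strongly monotone. For GS and block-separable $g$, this is one sweep of exact cyclic block minimization.

The analysis of accelerated proximal gradient methods [12] rests on a single inequality. A forward sweep is generally not a proximal gradient step in any metric, since $B$ can have complex eigenvalues. It can nevertheless satisfy that inequality, and $\nu$ determines when.

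**Theorem 5.** *Let $0<\mu\le1$. Then $\nu\le\mu$ if and only if there is a symmetric $Z\succeq0$ such that, for all $f$, $g$, $x$ and $y$,*
$$F(x^+)+\tfrac12\|x-x^+\|_Z^2\le F(x)+\tfrac{\mu^2}2\|x-y\|_Z^2.\tag{9}$$
*Every such $Z$ satisfies $Z\preceq Q$ and $(1-\mu^2)Z\preceq A$.*

*Proof.* See Appendix H. ∎

The matrix $Z$ is used only in the analysis. Given (9), the standard arguments of [11, 12] yield the following rates.

**Corollary 2.** *Suppose that $\nu\le\mu\le1$ with $\mu>0$, and that $F$ has a minimizer $x^*$. Let $Z$ be as in Theorem 5.*

(a) *With $c_k=(k-1)/(k+2)$, scheme (2) satisfies, for $k\ge1$,*
$$F(x_k)-F(x^*)\le\frac{2\|x_0-x^*\|_Z^2}{(k+1)^2}\le\frac{2\|x_0-x^*\|_Q^2}{(k+1)^2}.$$

(b) *If $\mu<1$ and $c=c_{cr}(\mu^2)$, then*
$$F(x_k)-F(x^*)\le2\left(1-\sqrt{1-\mu^2}\right)^k\big(F(x_0)-F(x^*)\big).$$

*Proof.* See Appendix I. ∎

**Remark 2.** For two blocks, one may take $\mu=1$ and $Z=\operatorname{diag}(0,D_2)$, and (a) recovers the acceleration found by Chambolle and Pock [13]. By Lemma 1(c), it extends to any number of blocks coupled in pairs by convex quadratics, with no loss in the constant. For point GS on a diagonally dominant matrix, one may take $\mu=1$ and the diagonal matrix with $Z_{ii}=\sum_{j<i}|A_{ij}|$.

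## 5 Discussion and Conclusion

We have shown that a valid region of Hong and Yavneh is exactly the spectral region of Gauss–Seidel on Stieltjes matrices. On this class, Nesterov's scheme is minimax optimal at every step, and the fixed coefficient $c_{cr}(\mu^2)$ gives the unique optimal stationary multi-step extrapolation. The governing quantity $\nu$ also controls acceleration in the presence of nonsmooth terms.

The optimality is a worst-case statement about forward sweeps in a fixed order. GMRES can be faster on a particular matrix, and methods that change the sweep are not covered by Theorem 2. We do not claim that the constants in Corollary 2 are optimal, and we report no numerical experiments. Theorem 1 applies to any multigrid cycle with $\nu<1$, but we have not verified this condition for the cycles tested in [1]. Bounding $\nu$ for such cycles is a natural next step.

## Appendix A: Proof of Lemma 1

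(a) Write $D=D_0-E$, and let $x=|v|$ entrywise. The matrices $E$ and $L+L^T$ have disjoint supports, so $x^T(|E|+|L+L^T|)x\le\mu_0x^TD_0x$. Since $\mu_0\le1$,
$$2|v^*L^Tv|\le x^T|L+L^T|x\le\mu_0\big(x^TD_0x-x^T|E|x\big)\le\mu_0\,v^*Dv.$$

(b) Let $A$ be Stieltjes. Then $J$, $M^{-1}$ and $B$ are entrywise nonnegative, so $\rho(J)$ and $\rho(B)$ are eigenvalues. Positive definiteness gives $\rho(J)<1$. Part (a) gives $\nu\le\rho(J)$, and a Perron vector of $J$ gives equality.

For $\beta>\rho(B)$, the vector $v=(\beta I-B)^{-1}M^{-1}\mathbf 1$ is positive and satisfies $(\beta L+L^T)v\le\beta Dv$. Take $x\ge0$, multiply row $i$ by $x_i^2/v_i$, and sum:
$$\beta\,x^TDx\ge\sum_{i>j}L_{ij}\left(\beta x_i^2\frac{v_j}{v_i}+x_j^2\frac{v_i}{v_j}\right)\ge2\sqrt\beta\;x^TLx.$$
Since $|u^*L^Tu|\le|u|^TL|u|$, we get $\nu\le\sqrt\beta$. Now let $\beta\downarrow\rho(B)$.

Consistent ordering means that the spectrum of $D^{-1}(zL+z^{-1}L^T)$ does not depend on $z\ne0$. Taking $z=-1$ shows that the spectrum of $J$ is symmetric about $0$. Hence
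$$\nu=\max_{|z|=1}\lambda_{\max}\big(D^{-1}(zL+\bar zL^T)\big)=\rho(J)<1.$$
By Young's theorem [6, 7], the nonzero eigenvalues of $B$ are the squares of the nonzero eigenvalues of $J$. This gives the remaining claims.

(c) The condition $\nu\le1$ says that $D-zL-\bar zL^T\succeq0$ for $|z|=1$. This matrix depends linearly on $A$. For a summand supported on two blocks, it is unitarily congruent to the summand, by multiplying one block by $z$.

(d) Here $M=(Q+A)/2\succ0$, and $t=v^*Kv/v^*Mv$ ranges over $[b_1,b_N]\subset(-1,1)$. The quotient in (4) equals $2|t|/(1+t)$, which is at most $1$ exactly when $t\ge-1/3$. ∎

## Appendix B: Proof of Lemma 2

We have $Mu=Av$, so $Ku=Mu-Au=ABv$. This is the second identity. It follows that
$$u^*Qu=\|u\|_A^2+2\operatorname{Re}\langle Bv,u\rangle_A=\|u+Bv\|_A^2-\|Bv\|_A^2,$$
which is the first. If $v\ne0$, then $u=M^{-1}Av\ne0$, so $\|Bv\|_A<\|v\|_A$. For an eigenvector, substitute $u=(1-b)v$ and divide the two identities. ∎

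## Appendix C: Proof of Lemma 3

Let $\zeta_1,\zeta_2$ be the roots of (6), with moduli $p\ge q$. Then $pq=|b|$, and
$$\frac2\mu b(1-\bar b)=\zeta_1+\zeta_2-\zeta_1\zeta_2\overline{(\zeta_1+\zeta_2)}=\zeta_1(1-q^2)+\zeta_2(1-p^2).$$
Denote the modulus of this number by $h$.

If $p\le1$, then
$$h\le(p+q)(1-pq)\le(1+pq)(1-pq)=1-|b|^2.$$
If in addition $|b|=1$, this forces $b=1$. Then $2/\mu\le p+q\le2$, which is the excluded case. So $b\in\Omega_\mu$.

If $p>1$ and $|b|<1$, then $q<1$ and
$$h\ge p(1-q^2)-q(p^2-1)=(p+q)(1-pq)>1-|b|^2.$$
So $p>1$ implies $b\notin\Omega_\mu$. ∎

## Appendix D: Proof of Theorem 1

Define polynomials in $b$ by
$$\Phi_0=2,\qquad\Phi_1=\frac{2b}\mu,\qquad\Phi_{k+1}=b\left(\frac2\mu\Phi_k-\Phi_{k-1}\right).\tag{10}$$
Thus $\Phi_k=\zeta_1^k+\zeta_2^k$, where $\zeta_1,\zeta_2$ are the roots of (6). With $\psi_\mu(z)=2z/\mu-z^2$, we have $1-b\psi_\mu(z)=(1-\zeta_1z)(1-\zeta_2z)$, and
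$$1+\sum_{k\ge1}\Phi_kz^k=\frac{1-bz^2}{1-b\psi_\mu(z)}.\tag{11}$$

The key estimate is
$$\|\Phi_k(B)\|_A\le2\qquad(k\ge0).\tag{12}$$
By continuity in $\mu$, it suffices to prove it when $\nu<\mu$.

Let $|z|=1$, $v\ne0$ and $w=Bv$. We have $z^2+\psi_\mu(z)=2z/\mu$ and $z^2\overline{\psi_\mu(z)}=2z/\mu-1$. Expanding and using Lemma 2,
$$\begin{aligned}
\operatorname{Re}\langle v-z^2w,\;v-\psi_\mu(z)w\rangle_A
&=\|v\|_A^2-\|w\|_A^2-\frac2\mu\operatorname{Re}\big(z\langle w,v-w\rangle_A\big)\\
&\ge\left(1-\frac\nu\mu\right)\left(\|v\|_A^2-\|w\|_A^2\right)>0.
\end{aligned}\tag{13}$$
Hence $I-\psi_\mu(z)B$ is invertible on the unit circle. By Lemmas 2 and 3, it is also invertible inside. Therefore
$$H(z)=(I-z^2B)\big(I-\psi_\mu(z)B\big)^{-1}=I+\sum_{k\ge1}\Phi_k(B)z^k$$
is analytic on a neighborhood of the closed disk.

Let $G(\theta)=H(e^{i\theta})+H(e^{i\theta})^\dagger$, where $\dagger$ is the adjoint for $\langle\cdot,\cdot\rangle_A$. By (13), $G(\theta)$ is positive in this inner product. Its mean is $2I$, and its $k$th Fourier coefficient is $\Phi_k(B)$ for $k\ge1$. For any $v,v'$, two applications of the Cauchy–Schwarz inequality give
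$$|\langle\Phi_k(B)v,v'\rangle_A|\le\frac1{2\pi}\int_0^{2\pi}\langle Gv,v\rangle_A^{1/2}\langle Gv',v'\rangle_A^{1/2}\,d\theta\le2\|v\|_A\|v'\|_A.$$
This proves (12).

(b) Put $p_k=\Phi_k/(2\tau_k)$, so that $p_0=1$ and $p_1=b$. Since $2\tau_k/\mu=\tau_{k+1}+\tau_{k-1}$, recurrence (10) becomes
$$p_{k+1}=b\big((1+c_k)p_k-c_kp_{k-1}\big).$$
Thus $e_k=p_k(B)e_0$, and (12) gives the bound.

(a) Here $e_k=r_\mu^kq_k(B)e_0$, where $q_0=1$, $q_1=b/r_\mu$, and $q_k$ obeys the recurrence in (10). Therefore
$$\sum_{k\ge1}q_kz^k=\frac{bz(1/r_\mu-z)}{1-b\psi_\mu(z)},\qquad\sum_{k\ge1}\Phi_kz^k=\frac{2bz(1/\mu-z)}{1-b\psi_\mu(z)}.$$
Since $\mu/r_\mu=1+s$, the first series is the second multiplied by $\frac12+\frac{s}{2(1-\mu z)}$. For $k\ge1$, this gives
$$q_k=\frac12\Phi_k+\frac s2\sum_{j=1}^k\mu^{k-j}\Phi_j.$$
By (12), $\|q_k(B)\|_A\le1+ks$. ∎

## Appendix E: Proof of Theorem 2

Let $W$ be the adjacency matrix of the path on the vertices $0,1,\dots,k$, in this order. Let $D$ be its degree matrix, and put $A=D-\mu W$. Then $A$ is Stieltjes and $\rho(J)=\mu$.

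Let $x^*=(\tau_0,\dots,\tau_k)^T$ and $f=Ax^*$. By the Chebyshev recurrence, only the last entry of $f$ is nonzero. It equals $\gamma=\tau_k-\mu\tau_{k-1}>0$, so $\|x^*\|_A^2=\gamma\tau_k$.

The matrix $M^{-1}$ is lower triangular, and $L^T$ moves the support of a vector down by one index. Hence $B^jM^{-1}f$ is supported on $\{k-j,\dots,k\}$. In particular, every $x\in\mathcal K_k$ vanishes at vertex $0$.

Let $\tilde x$ be $x^*$ with its entries reversed. By symmetry, $\|\tilde x\|_A=\|x^*\|_A$ and $A\tilde x=(\gamma,0,\dots,0)^T$. Since $\tau_0=1$,
$$\frac{\|x^*\|_A^2}{\tau_k}=\gamma=\langle x^*-x,\tilde x\rangle_A\le\|x^*-x\|_A\,\|x^*\|_A.$$
The matching upper bound follows from Lemma 1(b) and Theorem 1(b). ∎

## Appendix F: Proof of Theorem 3

For $N\ge3$ and $\varepsilon=\pm1$, let $W_\varepsilon$ be the adjacency matrix of the cycle on $1,\dots,N$, with its $(1,N)$ and $(N,1)$ entries set to $\varepsilon$. For $\alpha>0$, put $A_{\alpha,\varepsilon}=I-\frac\alpha2W_\varepsilon$. We claim that its GS matrix satisfies
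$$z^N=\varepsilon\psi_\alpha(z),\ z\ne0\quad\Longrightarrow\quad Bv=bv,\ \text{ where } v_j=z^{-j},\ b=\frac1{\psi_\alpha(z)}.\tag{14}$$
Indeed, $\frac\alpha2v_{j+1}=b(v_j-\frac\alpha2v_{j-1})$ for every integer $j$. This gives the interior rows of $L^Tv=b(I-L)v$. The first and last rows follow because $\varepsilon v_N=bv_0$ and $v_{N+1}=\varepsilon bv_1$.

(a) By Lemmas 1 and 2, all the spectra lie in $\Omega_\mu$, which is closed by Lemma 3. The point $0$ is an eigenvalue of every GS matrix.

Let $b\in\Omega_\mu\setminus\{0\}$, and write
$$\kappa:=\frac{b(1-\bar b)}{1-|b|^2}=\frac\alpha2\bar z_0,\qquad0<\alpha\le\mu,\quad|z_0|=1.$$
Then $b=\kappa/(1-\bar\kappa)=1/\psi_\alpha(z_0)$, and $A_{\alpha,1}\in\mathcal S_\mu$.

Choose $(N-1)$th roots of unity $\eta_N\to z_0$. On the disk $|z|\le3/2$ we have $\operatorname{Re}(2/\alpha-z)\ge1/2$. So, with the principal branch, the maps
$$z\mapsto\eta_N(2/\alpha-z)^{1/(N-1)}$$
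are continuous there and converge uniformly to $z_0$. For large $N$, Brouwer's theorem gives fixed points $z_N$, and $z_N\to z_0$. They satisfy $z_N^N=\psi_\alpha(z_N)$. By (14), the numbers $1/\psi_\alpha(z_N)$ are GS eigenvalues, and they tend to $b$. (Section 3.1 uses $\alpha=\mu$ and $z_0=i$.)

(b) Sufficiency follows from (a) and Lemma 3. For necessity, put $P(t)=\sum_j\gamma_jt^{j+1}$. Each eigenvalue $b$ of $B$ contributes the roots of $\lambda^{m+1}=b\sum_j\gamma_j\lambda^{m-j}$, and the nonzero roots are the solutions of $bP(1/\lambda)=1$. By (a) and continuity of roots,
$$b\,P(z/r_\mu)\ne1\qquad\text{for all }b\in\Omega_\mu,\ |z|<1.$$
Let $\mathbb D$ be the open unit disk. By Lemma 3, a nonzero $w$ belongs to $\psi_\mu(\mathbb D)$ exactly when $1/w\notin\Omega_\mu$. Hence $P(z/r_\mu)\in\psi_\mu(\mathbb D)$ for $z\in\mathbb D$.

The map $\psi_\mu$ is injective on $\mathbb D$, because two distinct points with the same image have sum $2/\mu$. Therefore $z\mapsto\psi_\mu^{-1}(P(z/r_\mu))$ is a holomorphic self-map of $\mathbb D$. It fixes $0$. It also fixes $r_\mu$, since $P(1)=1=\psi_\mu(r_\mu)$. By Schwarz's lemma it is the identity, so
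$$P(t)=\psi_\mu(r_\mu t)=(1+r_\mu^2)t-r_\mu^2t^2.\qquad∎$$

## Appendix G: Proof of Theorem 4

Choose $N\ge3$ so that $\varphi=\pi/N$ satisfies $\alpha_0:=1/\cos\varphi<1+\delta$. The eigenvalues of $W_{-1}$ are $2\cos((2j+1)\varphi)$, so $A_{\alpha,-1}\succ0$ for $0<\alpha<\alpha_0$. Taking absolute values in (4) gives $\nu\le\alpha$.

At $\alpha=\alpha_0$, the point $e^{i\varphi}$ solves $z^N=-\psi_\alpha(z)$. As $\alpha\uparrow\alpha_0$, there are therefore solutions tending to $e^{i\varphi}$. For the eigenvectors given by (14),
$$\frac{2|v^*L^Tv|}{v^*v}\longrightarrow\frac{\alpha_0}N\left|(N-1)e^{-i\varphi}+e^{i\varphi}\right|=\left|1-i\,\frac{N-2}N\tan\varphi\right|>1.$$
Fix $\alpha<\alpha_0$ for which this quotient exceeds $1$. By Lemma 2, the corresponding eigenvalue satisfies $|b|<1$ and $b\notin\Omega_1$. Lemma 3 gives $r(1,b)>1$, so $r(c,b)>1$ for all $c$ near $1$.

Now take the direct sum of $A_{\alpha,-1}$ and $\begin{bmatrix}1&-t\\-t&1\end{bmatrix}$, where $0<t<1$. The second block has $\nu=t$ and GS eigenvalues $0$ and $t^2$. For $t$ near $1$, the spectral radius of the combined GS matrix is $t^2$, and $c_{cr}(t^2)$ is as close to $1$ as required. ∎

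## Appendix H: Proof of Theorem 5

Put $p=x-y$ and $d=x-x^+$, and let $\xi\in\partial g(x^+)$ be the subgradient in (8). Then $Ax^+-f+\xi=K(d-p)$, so
$$F(x)-F(x^+)\ge d^TK(d-p)+\tfrac12d^TAd=\tfrac12d^TQd-d^TKp.$$
Equality holds when $g=0$. In that case every pair $(p,d)$ occurs, on choosing $f=Mx^+-Ky$. Hence (9), for all data, is equivalent to
$$2d^TKp\le d^T(Q-Z)d+\mu^2p^TZp\qquad\text{for all }p,d\in\mathbb R^N,\tag{15}$$
that is, to
$$\begin{bmatrix}Q-Z&K/\mu\\K^T/\mu&Z\end{bmatrix}\succeq0.\tag{16}$$
Testing (16) on the complex vectors $(v,zv)$, with $|z|=1$, gives $\nu\le\mu$.

For the converse we use Ando's theorem [19]: *a square matrix $X$ has numerical radius at most $1/2$ if and only if there is a Hermitian $Y$ such that $\begin{bmatrix}I-Y&X\\X^*&Y\end{bmatrix}\succeq0$.* If $\nu\le\mu$, it applies to $X=Q^{-1/2}KQ^{-1/2}/\mu$. Since $X$ is real, we may replace $Y$ by $(Y+\bar Y)/2$. Then $Z=Q^{1/2}YQ^{1/2}$ satisfies (16).

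Finally, (16) gives $0\preceq Z\preceq Q$, and (15) with $p=d$ gives $(1-\mu^2)Z\preceq A$.

The matrices in Remark 2 satisfy (15) directly. For two blocks this is the statement $A\succeq0$. For diagonally dominant $A$, it follows from $2d^TL^Tp\le\sum_{i>j}|A_{ij}|(p_i^2+d_j^2)$. ∎

## Appendix I: Proof of Corollary 2

Write $\delta_k=F(x_k)-F(x^*)$.

(a) Put $\theta_k=2/(k+2)$, $z_0=x_0$ and $z_{k+1}=x_k+(x_{k+1}-x_k)/\theta_k$. Then $y_k=(1-\theta_k)x_k+\theta_kz_k$. Apply (9) at $x=(1-\theta_k)x_k+\theta_kx^*$. Convexity and $\mu\le1$ give
$$\frac{(k+2)^2}4\delta_{k+1}+\tfrac12\|z_{k+1}-x^*\|_Z^2\le\frac{k(k+2)}4\delta_k+\tfrac12\|z_k-x^*\|_Z^2,$$
where the term in $\delta_k$ is absent for $k=0$. Since $k(k+2)\le(k+1)^2$, these inequalities telescope to the stated bound.

(b) Put $w_k=e_k-(1-s)e_{k-1}$ and $x=x^*+(1-s)e_k$. Since $c=(1-s)/(1+s)$,
$$x_{k+1}-x=w_{k+1},\qquad y_k-x=\frac{w_k+s\,(se_k)}{1+s}.$$
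Convexity of $\|\cdot\|_Z^2$ and the bound $s^2Z\preceq A$ give
$$\tfrac{\mu^2}2\|y_k-x\|_Z^2\le\tfrac{1-s}2\left(\|w_k\|_Z^2+s\|e_k\|_A^2\right).$$
Convexity of $g$ gives
$$F(x)-F(x^*)\le(1-s)\delta_k-\tfrac{s(1-s)}2\|e_k\|_A^2.$$
Inserting both in (9),
$$\delta_{k+1}+\tfrac12\|w_{k+1}\|_Z^2\le(1-s)\left(\delta_k+\tfrac12\|w_k\|_Z^2\right).$$
Finally, $w_0=se_0$, so $\frac12\|w_0\|_Z^2\le\frac12\|e_0\|_A^2\le\delta_0$. ∎
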